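# Most likely Brownian paths given exact observations of an elliptic diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a uniformly elliptic stochastic differential equation with smooth bounded coefficients, observed partially and without error at finitely many times. We determine, at its leading scale, the posterior probability that the driving Brownian motion stays in a thin uniform tube around any given continuous path. The limit is governed by the Cameron-Martin energy and two corrections. One is a determinant at the observation times. The other comes from Lévy's area and depends on the Lie brackets of the diffusion coefficient along the whole path. The corrected energy has minimizers, and these are the weak modes of the posterior. The minimum energy path need not be a mode, even when the whole state is observed. In a driftless stochastic volatility model observed at $J$ equidistant times, the minimum energy estimate tends to the largest possible volatility, whereas the modes recover the true volatility at rate $J^{-1/4}$.

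*Key words:* Stochastic differential equation, maximum a posteriori estimation, discrete partial observation, Onsager-Machlup functional, Lévy area, local limit theorem

*2020 MSC:* 60H10, 60H07, 60F05, 62M05

## 1 Introduction

When a randomly forced system has been observed, one often wants to know which forcing most probably produced the observation. Let $X$ be a $q$-dimensional diffusion driven by a $d$-dimensional Brownian motion $B$ through the Stratonovich equation

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\circ dB(t),\qquad X(0)=x_0. \tag{1}$$

For times $0=t_0<t_1<\dots<t_J=T$ and matrices $P_j\in\mathbb R^{q_j\times q}$ of rank $q_j$ we observe

$$Y=\{P_jX(t_j)\}_{j=1,\dots,J}\in\mathbb R^M,\qquad M=\sum_j q_j. \tag{2}$$

Markussen [16] builds a Laplace approximation of the density $p(y)$ of $Y$ around a Cameron-Martin path $\widehat B$ of least energy that reproduces the observation. He obtains $\widehat B$ as a limit of maximum a posteriori (MAP) estimators for piecewise linear paths and noisy observations, and interprets it as the most likely Brownian path given $Y=y$. In this paper we ask whether $\widehat B$ is a mode of the conditional law of $B$ given $Y=y$, and if not, which path is.

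For noisy observations the energy gives the right answer. Dutra, Teixeira & Aguirre [7] proved, for additive noise, that minimum energy estimates correspond to the most likely noise paths. Gaussian priors with continuous likelihoods are treated by Dashti et al. [5] and Lambley [14]. For exact observations, Chen et al. [3] introduced a notion of conditional mode that leads to constrained energy minimization. Da Costa, Pförtner & Cockayne [4] showed in finite dimensions that the modes of the conditional measure are different: half the log determinant of the Gram matrix of the constraints must be added. Tubes around state paths are the subject of the Onsager-Machlup theory, see [12, Section VI.9] and the recent work [11]. None of these results covers eq. (2) for eq. (1). The posterior is singular with respect to the prior, and $Y$ is in general not a continuous function of $B$.

The finite dimensional formula suggests a correction by the determinant of the Malliavin matrix. This turns out to be wrong, for the following reason. Condition $W=B-h$ to stay within distance $\delta$ of zero. Stroock & Varadhan [18] showed that $X$ then approaches the solution $x_h$ of the equation driven by $h$. The Lévy area of $W$ under this conditioning is estimated in [10, 15]. Since $W$ oscillates on the time scale $\delta^2$, its time integrals are $o(\delta)$, so the linear part of $X(t)-x_h(t)$ reduces to $\sigma(x_h(t))W(t)$. The area, however, is a sum of about $\delta^{-2}$ contributions of size $\delta^2$. It is thus of order $\delta$, although it is quadratic in $W$. Both terms affect the chance of meeting the observation exactly.

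Section 2 collects notation and known results. In Section 3 we prove the central limit theorem just described, and in Section 4 we turn it into a local limit theorem. The main result, Theorem 3, holds for smooth bounded coefficients and uniform ellipticity. It states that for every continuous path $h$ with $h(0)=0$,

$$\lim_{\delta\to0}\ \delta^M\,\frac{\mathbb P(\|B-h\|_\infty<\delta\mid Y=y)}{\mathbb P(\|B\|_\infty<\delta)}=\frac{e^{-I(h)}}{p(y)}. \tag{3}$$

Here $I(h)=\infty$ unless $h$ has finite energy and reproduces the observation, in which case

$$I(h)=\frac12\|h\|_{\mathcal H}^2+\frac12\sum_{j=1}^J\log\det S_j-\log\mathbb E\prod_{j=1}^J m_j\big(S_j^{-1/2}P_jZ_h(t_j)\big). \tag{4}$$

The matrix $S_j$ is $P_j\sigma\sigma^\top P_j^\top$ evaluated at $x_h(t_j)$. The densities $m_j$ are built from the first Dirichlet eigenfunction of the unit ball, and $Z_h$ is a Gaussian process driven by the Lie brackets of the columns of $\sigma$.

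In Section 5 we compare the minimizers of $I$ with $\widehat B$. For driftless equations with observed endpoint we determine exactly when the correction is always constant. We then show, in a model with hidden volatility, that the modes are consistent where the minimum energy path is not. Section 6 discusses the scope of the results.

## 2 Function spaces and regularity conditions

In this section we define the objects in eq. (4) and state the known results that we use. Throughout, $C$ denotes a constant that may change from line to line.

Let $\mathcal W$ be the space of continuous $f:[0,T]\to\mathbb R^d$ with $f(0)=0$, normed by $\|f\|_\infty=\sup_t|f(t)|$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal H\subset\mathcal W$ be the Cameron-Martin space, with $\|h\|_{\mathcal H}^2=\int_0^T|\dot h|^2dt$. The following conditions are assumed in the whole paper.

- **(A1)** The drift $b$ and the columns $\sigma_1,\dots,\sigma_d$ of $\sigma$ are smooth and bounded, with bounded derivatives of all orders.
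- **(A2)** There is a positive definite matrix $\Gamma$ with $\sigma(x)\sigma(x)^\top\ge\Gamma$ for all $x$.

For $h\in\mathcal H$ let $x_h$ solve $\dot x_h=b(x_h)+\sigma(x_h)\dot h$ with $x_h(0)=x_0$. We define

$$\mathcal H_y=\{h\in\mathcal H: P_jx_h(t_j)=y_j\text{ for all }j\},\qquad A_h=\nabla b(x_h)+\sum_i\dot h^i\,\nabla\sigma_i(x_h).$$

By (A2) every smooth path from $x_0$ is of the form $x_h$, so $\mathcal H_y$ is non-empty.

Let $D$ be the open unit ball of $\mathbb R^d$. Let $\lambda$ and $\varphi>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\frac12\Delta$ on $D$, with $\int\varphi^2=1$ and $\varphi=0$ outside $D$. The transition density $p^D_L$ of Brownian motion killed on leaving $D$ satisfies

$$e^{\lambda L}\int\varphi(w)p^D_L(w,v)\,dw=\varphi(v),\qquad \sup_{w,v\in D}\big|e^{\lambda L}p^D_L(w,v)-\varphi(w)\varphi(v)\big|\xrightarrow[L\to\infty]{}0. \tag{5}$$

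Let $m_j$ be the marginal density of the first $q_j$ coordinates under the density $\varphi^2$ if $j<J$, and under $\varphi/\!\int\varphi$ if $j=J$. The Bessel function formula for $\varphi$ shows that $\varphi(v)$ is a Lipschitz function of $|v|^2$, strictly decreasing on $[0,1]$. Hence $m_j$ is continuous and radial, vanishes outside the unit ball, and satisfies

$$m_j(0)>0,\qquad 0\le m_j(0)-m_j(a)\le C|a|^2. \tag{6}$$

Put $[\sigma_k,\sigma_l]=(\nabla\sigma_l)\sigma_k-(\nabla\sigma_k)\sigma_l$ and

$$\Lambda(x)=\sum_{k<l}[\sigma_k,\sigma_l](x)\,[\sigma_k,\sigma_l](x)^\top,\qquad c_d=\frac1{2d}\int|v|^2\varphi(v)^2dv.$$

With independent scalar Brownian motions $\beta^{kl}$, let $Z_h^{s,z}$ solve

$$dZ(t)=A_h(t)Z(t)\,dt+\sqrt{c_d}\sum_{k<l}[\sigma_k,\sigma_l](x_h(t))\,d\beta^{kl}(t),\qquad Z(s)=z, \tag{7}$$

and let $Z_h=Z_h^{0,0}$. The functional $I$ is defined by eq. (4) on $\mathcal H_y$, and $I=\infty$ on $\mathcal W\setminus\mathcal H_y$.

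We use two results from Malliavin calculus. In the first, $\nu_y$ is the measure representing the positive Watanabe distribution $\delta_y(Y)$, see [1, 19]. The functional $Y$ is non-degenerate by (A2), since the Malliavin determinant of $\{X(t_j)\}_j$ is the product of those for the $J$ steps. The map $y\mapsto\nu_y(F)$ is continuous for smooth functionals $F$. Weak continuity follows, because the polynomial functional

$$\Pi(f)=\iint|f(t)-f(s)|^8\,|t-s|^{-4}\,ds\,dt$$

is smooth and has compact sublevel sets in $\mathcal W$. The second result is Watanabe's short time scaling [20], see also [12, Sections V.9–V.10]. Its last assertion is the integration by parts formula.

**Theorem 1.** *There is a unique weakly continuous family $\{\nu_y\}_{y\in\mathbb R^M}$ of finite measures on $\mathcal W$ such that $\mathbb E[F(B)G(Y)]=\int\nu_y(F)G(y)\,dy$ for all bounded measurable $F$ and $G$. The mass of $\nu_y$ is $p(y)$.*

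**Theorem 2.** *Let $X$ start at $x$, and regard $\Xi^{x,\delta}=(X(\delta^2)-x)/\delta$ as a functional of the Brownian motion $\beta(s)=B(\delta^2s)/\delta$, $s\in[0,1]$. Uniformly in $x\in\mathbb R^q$ and $\delta\in(0,1]$, it is bounded in every Malliavin-Sobolev norm, and its inverse Malliavin matrix is bounded in every $L^p$. As $\delta\to0$ we have $\Xi^{x,\delta}-\sigma(x)\beta(1)\to0$ in $L^2$, uniformly in $x$. If $G$ ranges over a set bounded in every Malliavin-Sobolev norm, then*

$$\big|\mathbb E\big[G\exp(i\xi\cdot P_j\Xi^{x,\delta})\big]\big|\le C(1+|\xi|)^{-q-1}. \tag{8}$$

The posterior is $\mu_y=\nu_y/p(y)$. Positivity of $p(y)$ is well known and also follows from Theorem 3. Let $K_\delta(f)$ be the open ball in $\mathcal W$ with centre $f$ and radius $\delta$. As in [7, Definition 1], a point $f$ in the support of $\mu_y$ is called a *mode* if

$$\limsup_{\delta\to0}\frac{\mu_y(K_\delta(f'))}{\mu_y(K_\delta(f))}\le1\qquad\text{for every }f'\in\mathcal W.$$

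Such points are also known as weak modes.

Finally, we use Anderson's inequality [2]. The probability that a Brownian motion, with any starting point, stays within distance $\delta$ of a given continuous path is at most the probability that it stays within $\delta$ of its starting point.

## 3 Fluctuations in a thin tube

In this section we describe the solution of eq. (1) when the noise is confined to a tube. Fix $0\le s<t\le T$. Let $\delta\to0$ along a sequence, put $t_\delta=t-\delta^2$, and let $w_\delta\to w\in D$. Let $W$ be a Brownian motion on $[s,t_\delta]$ with $W(s)=\delta w_\delta$, and put $\omega=W/\delta$. Let $E_\delta$ be the event that $\omega$ stays in $D$, and let $\mathbb Q=\mathbb P(\,\cdot\mid E_\delta)$. By scaling and eq. (5),

$$e^{\lambda(t_\delta-s)/\delta^2}\,\mathbb P(E_\delta)\to\varphi(w)\int\varphi>0. \tag{9}$$

Part (b) of the next lemma is a version of the estimate of Shepp & Zeitouni [17].

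**Lemma 1.** *(a) If $\theta\in L^1([s,t])$ and $\psi:D\to\mathbb R$ is bounded and measurable with $\int\psi\varphi^2=0$, then $\sup_{u\le t_\delta}|\int_s^u\theta\,\psi(\omega)|\to0$ in $\mathbb Q$-probability.*

*(b) If $\theta\in L^2([s,t];\mathbb R^d)$, then $\mathbb E_{\mathbb Q}|\exp(\int_s^{t_\delta}\theta\cdot dW)-1|\to0$.*

**Proof.** Let $s<u_1<u_2<t$. By the Markov property and eq. (5), the $\mathbb Q$-density of $(\omega(u_1),\omega(u_2))$ converges uniformly to $\varphi^2\otimes\varphi^2$. Dominated convergence shows that the second moment of $\int_s^u\theta\,\psi(\omega)$ tends to zero for each $u$. These integrals have a common deterministic modulus of continuity, which proves (a).

The Cameron-Martin formula, Anderson's inequality and eq. (9) give

$$\mathbb E_{\mathbb Q}\exp\Big(\int\theta\cdot dW\Big)\le C\exp\big(\tfrac12\|\theta\|_{L^2}^2\big)$$

with $C$ independent of $\theta$ and of small $\delta$. Thus the exponentials in (b) are uniformly integrable. Applied to $\pm\theta/\|\theta\|_{L^2}$, the bound also gives $\mathbb E_{\mathbb Q}|\int\theta\cdot dW|\le C\|\theta\|_{L^2}$. For step functions the integral is $O(\delta)$ on $E_\delta$. Since step functions are dense, (b) follows. $\square$

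The next proof combines a change of variables of the type used by Doss [6] with the classical orthogonality between stochastic areas and the radial part of Brownian motion [12, Sections VI.8–VI.9].

**Proposition 1.** *Let $h\in\mathcal H$ and $z_\delta\to z\in\mathbb R^q$. Let $X$ solve eq. (1) on $[s,t_\delta]$ with $B$ replaced by $h+W$ and with*

$$X(s)=x_h(s)+\delta\big(\sigma(x_h(s))w_\delta+z_\delta\big).$$

*Then, in law under $\mathbb Q$,*

$$\Big(\omega(t_\delta),\ \frac{X(t_\delta)-x_h(t)}{\delta}-\sigma(x_h(t))\,\omega(t_\delta)\Big)\longrightarrow\big(U,\ Z_h^{s,z}(t)\big),$$

*where $U$ has density $\varphi/\!\int\varphi$ and is independent of $Z_h^{s,z}$.*

**Proof.** For $v\in\mathbb R^d$ let $\Theta(v,\cdot)$ be the time one flow of the vector field $-\sigma(\cdot)v$. Its inverse is $\Theta(-v,\cdot)$. The function $\Theta(v,x)-x$ and all its derivatives are bounded for $|v|\le1$. Define

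$$\mathcal V_i=\partial_{v^i}+\sigma_i(x)\cdot\nabla_x,\qquad \Theta_i=\mathcal V_i\Theta.$$

Differentiating $\Theta(\tau v,\Theta(-\tau v,x'))=x'$ at $\tau=1$ gives the exact identity

$$\sum_iv^i\,\Theta_i(v,x)=0. \tag{10}$$

The Taylor expansion $\Theta=x-\sum_kv^k\sigma_k+\frac12\sum_{k,l}v^kv^l(\nabla\sigma_l)\sigma_k+O(|v|^3)$ gives

$$\Theta_i(v,x)=\frac12\sum_kv^k[\sigma_k,\sigma_i](x)+O(|v|^2),\qquad \sum_i(\mathcal V_i\Theta_i)(0,x)=0. \tag{11}$$

By Itô's formula, $\bar X=\Theta(W,X)$ satisfies

$$d\bar X=\sum_i\Theta_i(W,X)\,dW^i+H(u,W,\bar X)\,du,$$

where $H(u,v,\bar x)$ is $\frac12\sum_i\mathcal V_i\Theta_i+\nabla_x\Theta\,(b+\sigma\dot h(u))$ evaluated at $(v,\Theta(-v,\bar x))$. By eq. (11) we have $H(u,0,\bar x)=b(\bar x)+\sigma(\bar x)\dot h(u)$. For $|v|\le1$ the first two derivatives of $H$ in $(v,\bar x)$ are bounded by $C(1+|\dot h(u)|)$.

Let $N_\delta=\delta^{-1}\sum_i\int_s^\cdot\Theta_i(W,X)\,dW^i$, stopped when $\omega$ leaves $D$. This is a $\mathbb P$-martingale, and by eq. (11) its quadratic variation has a density bounded uniformly in $\delta$. Until the exit time, the bounded martingale $\mathbb P(E_\delta\mid\mathcal F_u)$ is a function of $u$ and $|W(u)|$. Its differential is therefore a scalar multiple of $W\cdot dW$, and by eq. (10) it is orthogonal to $N_\delta$. Hence $N_\delta$ is also a $\mathbb Q$-martingale, with the same quadratic variation.

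From now on we work under $\mathbb Q$ and keep all processes constant on $[t_\delta,t]$. Put $Z_\delta=(\bar X-x_h)/\delta$. Then $Z_\delta(s)\to z$, and Gronwall's inequality gives $\sup|Z_\delta|\le C(1+\sup|N_\delta|)$. The right hand side is bounded in $L^2(\mathbb Q)$. In particular, $X\to x_h$ uniformly in probability. Expanding $H$ gives

$$Z_\delta(u)=Z_\delta(s)+N_\delta(u)+\int_s^uA_hZ_\delta+\int_s^u\nabla_vH(\cdot,0,x_h)\,\omega+O\big(\delta(1+\sup|Z_\delta|^2)\big).$$

Since $\int v\,\varphi(v)^2dv=0$, Lemma 1(a) shows that the last two terms vanish uniformly in probability.

We have $\int v^kv^l\varphi^2=2c_d1_{k=l}$. Hence eq. (11) and Lemma 1(a) give, in probability,

$$\langle N_\delta\rangle(u)\to\frac{2c_d}4\sum_{i,k}\int_s^u[\sigma_k,\sigma_i](x_h)\,[\sigma_k,\sigma_i](x_h)^\top=c_d\int_s^u\Lambda(x_h).$$

By the martingale central limit theorem [8, Theorem 7.1.4], $N_\delta$ converges in law to the Gaussian martingale with this covariance. The solution of a linear integral equation depends continuously on its forcing term. Thus $Z_\delta\to Z_h^{s,z}$ in law in the uniform topology.

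To prove independence, fix $t'\in(s,t)$. Given $\mathcal F_{t'}$, the density of $\omega(t_\delta)$ is proportional to $p^D_L(\omega(t'),\cdot)$ with $L=(t_\delta-t')/\delta^2$. By eq. (5) it converges to $\varphi/\!\int\varphi$, uniformly for $\omega(t')$ in compact subsets of $D$. The density of $\omega(t')$ converges to $\varphi^2$. Hence $(\omega(t_\delta),Z_\delta(t'))$ converges to the independent pair $(U,Z_h^{s,z}(t'))$, and tightness of $Z_\delta$ allows us to let $t'\uparrow t$.

Finally, $X=\bar X+\sigma(\bar X)W+O(\delta^2)$, and $x_h(t)-x_h(t_\delta)=o(\delta)$ by the Cauchy-Schwarz inequality. The proposition follows. $\square$

## 4 Posterior probability of a thin tube

In this section we prove eq. (3). Proposition 1 is a weak limit theorem, whereas exact conditioning requires the value of a density at a point. The missing regularity is supplied by the last $\delta^2$ units of time before each observation.

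Let $n_r$ be the centred Gaussian density with covariance $r^2\mathbb I$, in the dimension given by its argument. With the notation of Theorem 2, define for $a\in\mathbb R^{q_j}$ and $r>0$ the finite measure

$$\pi(F)=\mathbb E\big[F(\beta,\Xi^{x,\delta})\,n_r(a+P_j\Xi^{x,\delta})\big].$$

**Lemma 2.** *The mass of $\pi$ is bounded uniformly in $x,a,r$ and $\delta\le1$. Suppose that $\delta\to0$, $r\to0$ and $x\to x'$. If $|a|\to\infty$, then the mass tends to zero. If $a\to a'$, then $\pi$ converges weakly to the measure*

$$F\mapsto\gamma(-a')\,\mathbb E\big[F(\beta,\sigma(x')\beta(1))\bigm|P_j\sigma(x')\beta(1)=-a'\big],$$

*where $\gamma$ is the density of $P_j\sigma(x')\beta(1)$.*

**Proof.** With $G=F(\beta,\Xi^{x,\delta})$ we have

$$\pi(F)=(2\pi)^{-q_j}\int e^{i\xi\cdot a-r^2|\xi|^2/2}\,\mathbb E\big[G\exp(i\xi\cdot P_j\Xi^{x,\delta})\big]\,d\xi.$$

Eq. (8) with $G=1$ bounds the mass, and with $G=\Pi(\beta)+|\Xi^{x,\delta}|^2$ it gives tightness.

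Now let $G$ be a smooth function of $\Xi^{x,\delta}$ and finitely many values of $\beta$, bounded together with all its derivatives. By Theorem 2 and dominated convergence, the expectation in the integrand converges in $L^1(d\xi)$ to the same expression with $\Xi^{x,\delta}$ replaced by $\sigma(x')\beta(1)$. If $a\to a'$, Fourier inversion identifies the limit. If $|a|\to\infty$, the limit is zero by the Riemann-Lebesgue lemma. $\square$

**Theorem 3.** *Assume (A1) and (A2). For every $y\in\mathbb R^M$ and every $f\in\mathcal W$,*

$$\lim_{\delta\to0}\ \delta^M\,\frac{\nu_y(K_\delta(f))}{\mathbb P(\|B\|_\infty<\delta)}=e^{-I(f)}.$$

**Proof.** We first prove that

$$\delta^Me^{\lambda T/\delta^2}\,\mathbb E\big[n_{r\delta}(Y-y);\,B\in K_\delta(f)\big]\to L:=e^{-I(f)}\varphi(0)\int\varphi \tag{12}$$

along every sequence with $\delta\to0$ and $r\to0$.

For a bounded measurable function $F$ of $(B(t_j),X(t_j))$, define a function of $(B(t_{j-1}),X(t_{j-1}))$ by

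$$\mathcal T_jF=\delta^{q_j}e^{\lambda(t_j-t_{j-1})/\delta^2}\,\mathbb E\Big[F\,n_{r\delta}(P_jX(t_j)-y_j);\ \sup_{[t_{j-1},t_j]}|B-f|<\delta\Big],$$

where the Markov process $(B,X)$ starts from the given value at time $t_{j-1}$. The left hand side of eq. (12) is $\mathcal T_1\cdots\mathcal T_J1$ evaluated at $(0,x_0)$.

We split each interval at $t_j-\delta^2$. Since $\delta^{q_j}n_{r\delta}(\delta\,\cdot)=n_r$, Lemma 2 bounds the contribution of the second part. Hence the norm of $\mathcal T_j$ on bounded functions satisfies

$$\|\mathcal T_j\|\le Ce^{\lambda(t_j-t_{j-1})/\delta^2}\sup\,\mathbb P\Big(\sup_{[t_{j-1},\,t_j-\delta^2]}|B-f|<\delta\Big)\le C. \tag{13}$$

The outer supremum is over starting points, and the last bound follows from Anderson's inequality and eq. (5).

*Centres of infinite energy.* Let $f\notin\mathcal H$, and choose $j$ such that $f$ has infinite energy on $[t_{j-1},t_j]$. Let $\theta$ be a step function on this interval that vanishes near $t_j$. For small $\delta$, the event in eq. (13) implies $\int\theta\cdot dB\ge\int\theta\cdot df-C_\theta\delta$. We insert $\exp(\int\theta\cdot dB)$ in its probability, and apply the Cameron-Martin formula and Anderson's inequality. This gives

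$$\limsup\|\mathcal T_j\|\le C\exp\Big(\tfrac12\|\theta\|_{L^2}^2-\int\theta\cdot df\Big)$$

with $C$ independent of $\theta$. On a given partition, the minimum of the exponent is $-\frac12\sum|\Delta f|^2/\Delta t$. These sums are unbounded because the energy is infinite. Hence $\|\mathcal T_j\|\to0$, and eq. (12) holds with $L=0$.

*Centres of finite energy.* Let $f=h\in\mathcal H$ and $\sigma^{(j)}=\sigma(x_h(t_j))$. At time $t_j$ we use the coordinates $(w,z)\in D\times\mathbb R^q$ given by

$$B(t_j)=h(t_j)+\delta w,\qquad X(t_j)=x_h(t_j)+\delta(\sigma^{(j)}w+z).$$

Write $F_\delta\Rightarrow F$ if the functions $F_\delta$ are uniformly bounded and $F_\delta(w_\delta,z_\delta)\to F(w,z)$ whenever $(w_\delta,z_\delta)\to(w,z)\in D\times\mathbb R^q$. Integrals of such functions against weakly convergent finite measures converge. This remains true if the condition fails on a null set of the limit measure [13, Theorem 4.27].

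Let $\ell_j(z,dv)$ be $(\det S_j)^{-1/2}$ times Lebesgue measure on the affine space

$$\{v\in\mathbb R^d:P_j(\sigma^{(j)}v+z)=0\},$$

where Lebesgue measure on a single point is the unit mass. Suppose that $F_\delta\Rightarrow F$. We claim that $\mathcal T_jF_\delta\Rightarrow0$ if $P_jx_h(t_j)\ne y_j$, and that otherwise

$$\mathcal T_jF_\delta(w,z)\Rightarrow e^{-\frac12\int_{t_{j-1}}^{t_j}|\dot h|^2}\,\varphi(w)\,\mathbb E\int_D\varphi(v)F(v,Z)\,\ell_j(Z,dv),\qquad Z=Z_h^{t_{j-1},z}(t_j). \tag{14}$$

Consider first the interval $[t_j-\delta^2,t_j]$, started from

$$B=h(t_j-\delta^2)+\delta u,\qquad X=x_h(t_j)+\delta(\sigma^{(j)}u+\zeta),\qquad (u,\zeta)\in D\times\mathbb R^q.$$

In the time scale of Theorem 2, the process $(B-h)/\delta$ equals $u+\beta+o(1)$. The error is deterministic and uniform, by the Cauchy-Schwarz inequality applied to $\dot h$. The coordinates at time $t_j$ are

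$$\big(u+\beta(1),\ \zeta+\Xi-\sigma^{(j)}\beta(1)\big)+o(1).$$

Let $G_\delta(u,\zeta)$ be the $\pi$-integral of $F_\delta$ at this point times the indicator of the tube on this interval, where

$$a=\delta^{-1}(P_jx_h(t_j)-y_j)+P_j(\sigma^{(j)}u+\zeta).$$

If $P_jx_h(t_j)\ne y_j$, then $G_\delta\Rightarrow0$ by Lemma 2. Otherwise, under the limit measure of Lemma 2, the endpoint $v=u+\beta(1)$ is distributed as $n_1(v-u)\,\ell_j(\zeta,dv)$. Given $v$, the path $u+\beta$ is a Brownian bridge from $u$ to $v$.

For such a bridge, the event $\sup|u+\beta|=1$ is null. Indeed, each half of the bridge, run from its outer endpoint, is absolutely continuous with respect to a Brownian motion. A Brownian motion that touches the unit sphere immediately leaves the closed ball. We may therefore pass to the limit, and obtain

$$G_\delta(u,\zeta)\Rightarrow G(u,\zeta)=\int_Dp_1^D(u,v)F(v,\zeta)\,\ell_j(\zeta,dv).$$

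On $[t_{j-1},t_j-\delta^2]$ we apply the Cameron-Martin formula. In the notation of Section 3, with $s=t_{j-1}$ and $t=t_j$, it gives

$$\mathcal T_jF_\delta(w_\delta,z_\delta)=e^{-\frac12\int_s^{t_\delta}|\dot h|^2}\,e^{\lambda(t-s)/\delta^2}\,\mathbb P(E_\delta)\ \mathbb E_{\mathbb Q}\Big[e^{-\int\dot h\cdot dW}\,G_\delta\Big].$$

Here $G_\delta$ is evaluated at the pair in Proposition 1. By eq. (9), Lemma 1(b) and Proposition 1, the right hand side converges to

$$e^{-\frac12\int_s^t|\dot h|^2}\,\varphi(w)\ \mathbb E\int e^\lambda\varphi(u)\,G(u,Z)\,du,$$

with $G=0$ in the case $P_jx_h(t_j)\ne y_j$. The first identity in eq. (5) now proves the claim.

We apply the claim for $j=J,\dots,1$, starting from $F=1$, and use the Markov property of $Z_h$. For $h\notin\mathcal H_y$ the limit is zero. For $h\in\mathcal H_y$ it is

$$e^{-\frac12\|h\|^2_{\mathcal H}}\,\varphi(0)\ \mathbb E\Big[\int\varphi(v)\,\ell_J(Z_h(T),dv)\prod_{j<J}\int\varphi(v)^2\,\ell_j(Z_h(t_j),dv)\Big].$$

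The matrix $S_j^{-1/2}P_j\sigma^{(j)}$ has orthonormal rows, and $\varphi$ is radial. Hence the $j$'th integral equals $(\det S_j)^{-1/2}m_j(S_j^{-1/2}P_jZ_h(t_j))$, multiplied by $\int\varphi$ when $j=J$. This proves eq. (12).

*Removal of the smoothing.* Let $\eta>0$. By eq. (12) there is a $\delta_0$ such that its left hand side is within $\eta$ of $L$ whenever $\delta,r<\delta_0$. By Theorem 1, the measures $\mathbb E[n_\epsilon(Y-y);B\in\cdot\,]$ converge weakly to $\nu_y$ as $\epsilon\to0$. For $\delta'<\delta<\delta_0$ we apply the portmanteau theorem to the closure of $K_{\delta'}(f)$ and to the open ball $K_\delta(f)$. This gives

$$(L-\eta)\,\delta'^{-M}e^{-\lambda T/\delta'^2}\le\nu_y(K_\delta(f))\le(L+\eta)\,\delta^{-M}e^{-\lambda T/\delta^2}.$$

Let $\delta'\uparrow\delta$. Since $\mathbb P(\|B\|_\infty<\delta)\sim e^{-\lambda T/\delta^2}\varphi(0)\int\varphi$ by eq. (5), the theorem follows. $\square$

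**Theorem 4.** *Assume (A1) and (A2). For every $y$ the functional $I$ attains a finite minimum, and the modes of $\mu_y$ are exactly its minimizers.*

**Proof.** The expectation in eq. (4) is positive by eq. (6), because zero belongs to the support of every centred Gaussian vector. Hence $I$ is finite on $\mathcal H_y$. By (A2) and eq. (6) we also have $I(h)\ge\frac12\|h\|_{\mathcal H}^2-C$.

Let $\kappa_h$ solve $\dot\kappa_h=A_h\kappa_h$ with $\kappa_h(0)=\mathbb I$, and suppose that $h_n\to h$ weakly in $\mathcal H$. The functions $x_{h_n}$, $\kappa_{h_n}$ and $\kappa_{h_n}^{-1}$ are bounded and equicontinuous. Their integral equations are affine in $\dot h_n$, so they converge uniformly to $x_h$, $\kappa_h$ and $\kappa_h^{-1}$. The matrices $S_j$ and the covariances of $Z_{h_n}$ then converge as well.

Thus $\mathcal H_y$ is weakly sequentially closed, and the last two terms of eq. (4) are weakly sequentially continuous. A minimizing sequence is bounded, and any weak limit point is a minimizer. The description of the modes follows from Theorem 3. $\square$

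## 5 Comparison with the minimum energy path

In this section we compare the modes with the minimizers $\widehat B$ of $\|h\|_{\mathcal H}$ over $\mathcal H_y$.

If the fields $\sigma_i$ commute, then $Z_h=0$, and the last term of eq. (4) is constant. If in addition $\sigma$ is constant or all $q_j=q$, then the determinants are constant on $\mathcal H_y$ too. In these cases the modes are the minimum energy paths. This confirms the interpretation in [16] for all scalar equations, $q=d=1$, that satisfy (A1) and (A2).

The following stochastic volatility model shows what can happen otherwise:

$$dX^1=dB^1,\qquad dX^2=\alpha(X^1)\,dB^2,\qquad X(0)=0. \tag{15}$$

Here $\alpha$ is smooth, bounded together with all its derivatives, and $\inf\alpha>0$. The Itô and Stratonovich forms agree, and $[\sigma_1,\sigma_2]=(0,\alpha'(x^1))^\top$. Eq. (7) gives

$$Z_h^1=0,\qquad Z_h^2(t)=\sqrt{c_2}\int_0^t\alpha'(h^1)\,d\beta^{12}. \tag{16}$$

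### 5.1 Observation of the endpoint

**Example 1.** In eq. (15) let $\alpha'(0)\alpha''(0)\ne0$, and suppose that we observe $X(T)=0$. The zero path reproduces this observation, so $\widehat B=0$. Nevertheless it is not a mode.

To see this, take $h_\theta(t)=(\theta t(T-t),0)\in\mathcal H_0$. With a standard normal variable $R$ we have

$$I(h_\theta)=\text{const}+\frac{\theta^2T^3}6-\log\mathbb E\,m_1(0,\tau_\theta R),\qquad \tau_\theta^2=\frac{c_2}{\alpha(0)^2}\int_0^T\alpha'(h^1_\theta)^2dt.$$

Since $m_1$ is Lipschitz and strictly radially decreasing on $D$, the function $\tau\mapsto\mathbb E\,m_1(0,\tau R)$ has negative derivative on $(0,\infty)$. Moreover $\tau_0>0$, and $\partial_\theta\tau_\theta\ne0$ at $\theta=0$. Hence $\partial_\theta I(h_\theta)\ne0$ at $\theta=0$.

The next theorem identifies the driftless equations for which the energy gives all the relative tube probabilities.

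**Theorem 5.** *Assume (A1) and (A2), and let $b=0$, $J=1$ and $P_1=\mathbb I$. The difference $I(h)-\frac12\|h\|_{\mathcal H}^2$ is constant on $\mathcal H_y$ for every choice of $x_0$, $y$ and $T$ if and only if $\Lambda$ is invariant under the flow of each $\sigma_k$, that is,*

$$(\sigma_k\cdot\nabla)\Lambda=(\nabla\sigma_k)\Lambda+\Lambda(\nabla\sigma_k)^\top,\qquad k=1,\dots,d. \tag{17}$$

**Proof.** On $\mathcal H_y$ the matrix $S_1=\sigma(y)\sigma(y)^\top$ is constant. The difference therefore depends on $h$ only through

$$\operatorname{Var}Z_h(T)=c_d\,\kappa_h(T)\Big(\int_0^T\kappa_h^{-1}\Lambda(x_h)\kappa_h^{-\top}dt\Big)\kappa_h(T)^\top,$$

and this dependence is continuous. If eq. (17) holds, then the integrand has zero time derivative, so the variance equals $c_dT\Lambda(y)$.

Conversely, suppose that the difference is always constant, and take $x_0=y$. Let $\psi_a$ be the flow of $\sigma_k$, and let $\Lambda_a$ be $(\nabla\psi_{-a})\Lambda(\nabla\psi_{-a})^\top$ evaluated at $\psi_a(y)$. Let $h$ have $k$'th coordinate $u$, with $u(0)=u(T)=0$, and all other coordinates zero. Then $h\in\mathcal H_y$ and $\operatorname{Var}Z_h(T)=c_d\int_0^T\Lambda_{u(t)}dt$.

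Fix $a\in\mathbb R$, and for $\theta\in[0,1]$ put

$$\Sigma_\theta=c_d\,S_1^{-1/2}\big(\theta\Lambda_a+(1-\theta)\Lambda_0\big)S_1^{-1/2},\qquad V_\theta=R^\top\Sigma_\theta R,$$

where $R$ is standard Gaussian in $\mathbb R^q$. Write $m_1(0)-m_1(v)=\chi(|v|^2)$. Letting $u$ tend to $a1_{(0,\theta T)}$ boundedly and almost everywhere, we find that $\mathbb E\chi(TV_\theta)$ is independent of $\theta$ for every $T>0$. For $0<p<1$ we have

$$\int_0^\infty\mathbb E\chi(TV_\theta)\,T^{-p-1}dT=\mathbb E[V_\theta^p]\int_0^\infty\chi(\tau)\,\tau^{-p-1}d\tau,$$

and the last integral is finite and positive by eq. (6). Hence $\mathbb E[V_\theta^p]$ is independent of $\theta$ for $p\in(0,1)$, and by analyticity for all $p>0$.

In particular, $\operatorname{Var}V_\theta=2\operatorname{tr}\Sigma_\theta^2$ is constant in $\theta$. Its coefficient of $\theta^2$ is $2\operatorname{tr}(\Sigma_1-\Sigma_0)^2$, so $\Lambda_a=\Lambda_0$. Differentiation at $a=0$ gives eq. (17) at the arbitrary point $y$. $\square$

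Condition (17) is strictly weaker than commutativity. On $\mathbb R^3$, the fields $(1,0,0)$, $(0,\cos x^1,\sin x^1)$ and $(0,-\sin x^1,\cos x^1)$ have $\Lambda=\operatorname{diag}(0,1,1)$ and satisfy it.

### 5.2 Estimation of a hidden volatility

We now let the number of observations grow, with the data generated by the model. The volatility path $\alpha(B^1)$ is estimated by inserting an estimate of $B^1$.

**Theorem 6.** *In the model (15) let $T=1$ and $Y=\{X^2(j/J)\}_{j=1,\dots,J}$. Let $\widehat B_J$ be a minimum energy path and $\widetilde B_J$ a mode of $\mu_Y$, both chosen measurably. Put $\bar\alpha=\sup\alpha$. Then, as $J\to\infty$,*

$$\int_0^1\big(\alpha(\widehat B^1_J)-\bar\alpha\big)^2dt\to0\ \text{ in probability},\qquad \mathbb E\int_0^1\big(\alpha(\widetilde B_J^1)-\alpha(B^1)\big)^2dt=O(J^{-1/2}).$$

**Proof.** Constants in this proof do not depend on $J$. For a scalar path $f$ put

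$$v_j(f)=J\int_{t_{j-1}}^{t_j}\alpha(f)^2dt,\qquad \rho_j(f)=\frac{v_j(B^1)}{v_j(f)}.$$

These numbers stay in a compact subset of $(0,\infty)$. With $Y_0=0$ we have $Y_j-Y_{j-1}=\eta_j\sqrt{v_j(B^1)/J}$, where the $\eta_j$ are independent standard normal variables, independent of $B^1$. Fix $h^1=f$. By the Cauchy-Schwarz inequality, the minimum of $\|h\|_{\mathcal H}^2$ over $h\in\mathcal H_Y$ is then

$$\mathcal E(f)=\|f\|_{\mathcal H}^2+\sum_j\eta_j^2\rho_j(f).$$

*The minimum energy path.* Let $\hat f=\widehat B^1_J$ and $d_j(f)=\bar\alpha^2-v_j(f)\ge0$. For a deterministic path $f$ of finite energy, subtract $\sum_j\eta_j^2v_j(B^1)/\bar\alpha^2$ from both sides of $\mathcal E(\hat f)\le\mathcal E(f)$. This gives

$$\frac1J\sum_j\eta_j^2d_j(\hat f)\le\frac CJ\|f\|_{\mathcal H}^2+\frac CJ\sum_j\eta_j^2d_j(f).$$

The mean of the right hand side tends to $C\int_0^1(\bar\alpha^2-\alpha(f)^2)dt$, which is arbitrarily small for a suitable $f$. Hence the left hand side tends to zero in mean. For every $c>0$,

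$$\int_0^1\big(\bar\alpha^2-\alpha(\hat f)^2\big)dt\le\frac{\bar\alpha^2}J\,\#\{j:\eta_j^2<c\}+\frac1{cJ}\sum_j\eta_j^2d_j(\hat f).$$

Taking expectations and letting first $J\to\infty$ and then $c\to0$ proves the first assertion.

*The mode.* By eq. (16), the last two terms of eq. (4) depend only on $f=h^1$. The process $Z_h^2$ is a Brownian motion run for a deterministic time of at most $C$. By eq. (5) in dimension one, the event $\sup|Z_h^2|\le J^{-1/4}$ has probability at least $e^{-C\sqrt J}$. Eq. (6) therefore gives, for large $J$ and all $f$,

$$e^{-C\sqrt J}\le\mathbb E\prod_j\frac{m_j\big(Z_h^2(t_j)/\alpha(f(t_j))\big)}{m_j(0)}\le1.$$

Moreover, $\sum_j|\log\alpha(f(t_j))^2-\log v_j(f)|\le C\int|\dot f|\le C\|f\|_{\mathcal H}$. Up to a term that does not depend on $f$, the minimum of $2I$ over $h^2$ is thus

$$\|f\|_{\mathcal H}^2+\sum_j(\rho_j-1-\log\rho_j)+\sum_j(\eta_j^2-1)\rho_j+O\big(\|f\|_{\mathcal H}+\sqrt J\big), \tag{18}$$

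where $\rho_j=\rho_j(f)$. The sum of the first two terms lies between two constant multiples of

$$\mathcal D(f)=\|f\|_{\mathcal H}^2+\sum_j\big(v_j(f)-v_j(B^1)\big)^2.$$

We compare $\tilde f=\widetilde B_J^1$ with the piecewise linear interpolation $f^*$ of $B^1$ on $N=\lceil\sqrt J\rceil$ equal intervals. It satisfies $\mathbb E\mathcal D(f^*)\le N+CJ/N\le C\sqrt J$. The difference between the third terms of eq. (18) for the two paths is $e^\top u$, where

$$e_j=(\eta_j^2-1)\,v_j(B^1),\qquad u_j=\frac1{v_j(\tilde f)}-\frac1{v_j(f^*)}.$$

Let $Q$ be the symmetric matrix of the quadratic form $\sum_ju_j^2+J\sum_{j<J}(u_{j+1}-u_j)^2$. Since

$$|v_{j+1}(f)-v_j(f)|^2\le\frac CJ\int_{t_{j-1}}^{t_{j+1}}|\dot f|^2dt,$$

we have $u^\top Qu\le C(\mathcal D(\tilde f)+\mathcal D(f^*))$. The eigenvalues of $Q$ are $1+4J\sin^2(\pi l/2J)\ge1+4l^2/J$ for $l=0,\dots,J-1$. The $e_j$ are centred and uncorrelated with bounded variances, so

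$$\mathbb E[e^\top Q^{-1}e]\le C\operatorname{tr}Q^{-1}\le C\sqrt J.$$

We now use the minimality of $\tilde f$ in eq. (18), the bound $|e^\top u|^2\le(e^\top Q^{-1}e)(u^\top Qu)$ and Young's inequality. They give

$$\mathcal D(\tilde f)\le C\big(\mathcal D(f^*)+e^\top Q^{-1}e+\sqrt J\big),\qquad\text{hence}\qquad\mathbb E\mathcal D(\tilde f)\le C\sqrt J.$$

Finally, comparing $\alpha(\tilde f)^2$ and $\alpha(B^1)^2$ with their averages on each interval yields

$$\mathbb E\int_0^1\big(\alpha(\tilde f)^2-\alpha(B^1)^2\big)^2dt\le\frac CJ\big(\mathbb E\mathcal D(\tilde f)+1\big).$$

Since $\inf\alpha>0$, the second assertion follows. $\square$

## 6 Discussion

Suppose that Gaussian noise of fixed size $\epsilon$ is added to the observation, as in [16]. The approximate continuity theorem [18] then shows that thin tubes are ranked by the energy plus the quadratic misfit. Letting $\epsilon\to0$ afterwards leads to $\widehat B$. Theorem 3 takes the limits in the opposite order, and Example 1 shows that the two orders can select different paths. This concerns the interpretation of $\widehat B$ as an estimator, and not its use as the expansion point of a Laplace approximation.

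The two corrections in eq. (4) play different roles. The determinant is responsible for the consistency in Theorem 6, where it produces the rate $J^{-1/4}$ familiar from spot volatility estimation [9]. The bracket term is the only one left when the whole state is observed. Like the Laplace approximation, it can be evaluated without simulating the diffusion. The covariance of $Z_h$ solves a linear ordinary differential equation, and what remains is a finite dimensional Gaussian integral.

Our proofs use Euclidean cross sections of the tubes, through eq. (10), and ellipticity, through Lemma 2. They do not cover other norms or hypoelliptic equations. We have also kept the competing centres fixed as $\delta\to0$. Every strong mode in the sense of [5, 14] therefore minimizes $I$, but we have not proved the converse.
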